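# Global Stability of Linear-Threshold Networks for All Constant Inputs: An Exact Characterization and the Limits of Algebraic Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which weight matrices make a linear-threshold network globally exponentially stable (GES) for every constant input. Nozari and Cortés showed that total $\mathcal L$-stability is sufficient and total Hurwitzness is necessary. Their conjecture that the latter also suffices was recently refuted. We extend total $\mathcal L$-stability to an explicit sequence of semialgebraic classes $\mathcal L=\mathcal L_1,\mathcal L_2,\dots$, and prove that membership in one of them is necessary and sufficient. Global asymptotic stability for every constant input turns out to imply GES with input-independent constants. We then prove that, with three or more nodes, the set of stable weight matrices is not semialgebraic, even up to a null set. Hence no finite algebraic test can replace the sequence. Finally, the conjecture holds for all networks with a given wiring diagram, self-weights being unrestricted, if and only if the diagram has no directed cycle of length at least three. It also holds for weight matrices of rank at most two, and fails at rank three. All results cover bounded and unbounded activations.

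## I. Introduction

In hierarchical models of selective attention, one layer of a neuronal network steers another by changing its input. The steered layer must then settle to a single activity pattern, whichever input it receives. This is a property of the synaptic weights alone, and our goal is to characterize it for linear-threshold dynamics.

### Literature Review

The stability theorem of Nozari and Cortés [1, Thm IV.8] gives two conditions on the weight matrix $W$. A common quadratic Lyapunov function for the linear modes is sufficient for GES under every constant input, and total Hurwitzness of $-I+W$ is necessary. They conjectured that the second condition is sufficient [1, Conj. IV.10]. Sabău [2] disproved this with a computer-certified periodic orbit in a three-node network.

Other sufficient conditions come from non-Euclidean contraction [3] and from diagonal stability [4], [5]. Retnaraj, Betteti, Bullo and Cortés [6] recently proved that diagonal stability gives GES with input-independent constants, also for more general activations and unequal leak rates. None of these conditions is necessary (Example IV.6). To our knowledge, no necessary and sufficient condition was available, and it was unknown whether another algebraic condition could repair the conjecture.

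Our proofs use several classical ideas. Lyapunov functions built by integrating along trajectories go back to Massera [7], and Peet and Papachristodoulou [8] replace the flow by an explicit approximation for polynomial systems. Deriving uniform bounds by rescaling to a Liouville property follows [9]. The planar argument is in the spirit of Olech [10], and our periodic orbits arise by the focus–center–limit cycle mechanism of [11]. Kozyakin [12] proved that absolute stability of desynchronized systems has no algebraic criterion. In that setting switching is arbitrary, whereas here the state determines it.

### Statement of Contributions

We make three contributions, all for constant inputs and a common time constant.

First, we close the gap in [1, Thm IV.8]. Its sufficient condition is the first of a sequence of conditions whose union is necessary and sufficient, with no genericity assumption (Theorem IV.3).

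Second, we find exactly the ranks and the wiring diagrams, with free self-weights, for which its necessary condition is sufficient (Theorems IV.5 and IV.7). The counterexamples are analytic and include purely inhibitory rings.

Third, we show that for $n\ge3$ nodes no finite algebraic condition is both necessary and sufficient (Theorem IV.9). The bound on $n$ is sharp.

## II. Preliminaries

### Notation

The saturation vector $m$ has either all entries in $(0,\infty)$ or all entries infinite. We write $[z]_0^m$ for the componentwise projection onto $[0,m]$. The *thresholds* of node $i$ are $0$ and, if finite, $m_i$. Norms are Euclidean unless indicated, and $\mathrm i$ is the imaginary unit. A solution is *past-bounded* if it is bounded on $(-\infty,0]$.

### Matrix Analysis

A *mode* of $W\in\mathbb R^{n\times n}$ is a matrix $-I+\Sigma W$ with $\Sigma=\operatorname{diag}(\sigma)$ and $\sigma\in\{0,1\}^n$.

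**Definition II.1 (Matrix classes).** We write

1. $A\in\mathcal P$ if every principal minor of $A$ is positive;
2. $A\in\mathcal H$ if every principal submatrix of $A$ is Hurwitz;
3. $W\in\mathcal L$ if some $P=P^T>0$ satisfies $A^TP+PA<0$ for every mode $A$ of $W$.

A matrix $A$ is *diagonally stable* if $A^T\Lambda+\Lambda A<0$ for some diagonal $\Lambda>0$.

All modes are Hurwitz exactly when $-I+W\in\mathcal H$, and this implies $I-W\in\mathcal P$ [1, Lem. II.3].

### Semialgebraic Sets

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. By the Tarski–Seidenberg theorem, any set defined from such sets by quantifying over finitely many real variables is semialgebraic [13]. This covers closures, infima and limits. It also covers all conditions formed from finitely many minors, eigenvalue locations and linear matrix inequalities.

## III. Problem Formulation

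After rescaling time, the network of [1] is
$$\dot x=f(x):=-x+[Wx+d]_0^m. \tag{1}$$
The box $[0,m]$ is forward invariant. Let $\mathcal S=\mathcal S(m)$ be the set of $W$ such that, for every $d\in\mathbb R^n$, (1) has an equilibrium that is GES on this box. The constants may depend on $d$. In this notation, [1, Thm IV.8] states that, for generic $W$,
$$W\in\mathcal L\ \Longrightarrow\ W\in\mathcal S\ \Longrightarrow\ -I+W\in\mathcal H. \tag{2}$$
We address three problems:

1. extend $\mathcal L$ so that the first implication becomes an equivalence;
2. find the network structures for which the second is an equivalence;
3. decide whether $\mathcal S$ has a finite algebraic description.

## IV. Stability of Single-Layer Networks

### A. Error Dynamics at All Scales

Suppose $I-W\in\mathcal P$. Since $\det(I-\Sigma W)$ is affine in each $\sigma_i$,
$$\det(I-\Sigma W)>0\qquad\text{for all }\sigma\in[0,1]^n. \tag{3}$$
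An equilibrium $x^*$ exists, by Brouwer's theorem for finite $m$ and by solvability of P-matrix complementarity problems otherwise [1, Thm IV.1]. Using secant slopes, $f(x)=-(I-\Sigma W)(x-x^*)$ for some $\sigma\in[0,1]^n$. Hence $x^*$ is unique, and
$$K^{-1}\|x-x^*\|\le\|f(x)\|\le K\|x-x^*\| \tag{4}$$
with $K$ independent of $x$ and $d$.

For $s>0$ and $z=Wx^*+d$, the scaled error $e=(x-x^*)/s$ satisfies
$$\dot e=-e+\psi(We), \tag{5}$$
where
$$\psi(y)=\psi_{z,s}(y):=\big([z+sy]_0^m-[z]_0^m\big)/s.$$
Every $z\in\mathbb R^n$ occurs, namely for $d=z-W[z]_0^m$. Each $\psi_i$ is nondecreasing, is 1-Lipschitz, and vanishes at $0$.

Let $\Psi$ be the set of maps that agree on each bounded set with some $\psi_{z,s}$, where $(z,s)$ may depend on the set. A *convex ramp* is a function $\max\{y,\alpha\}-\max\{0,\alpha\}$ of a scalar $y$. We include the identity ($\alpha=-\infty$) and zero ($\alpha=\infty$). A *concave ramp* is $-\phi(-y)$ with $\phi$ a convex ramp.

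**Lemma IV.1 (Compactness).** Every sequence $\psi_{z^k,s_k}$ has a subsequence converging locally uniformly to a member of $\Psi$. Every componentwise map made of convex ramps belongs to $\Psi$.

*Proof.* The $i$th component of $\psi_{z,s}$ is $\int_0^{y_i}\mathbf 1_{I_i}$, where $I_i$ is an interval of length $m_i/s$ with arbitrary finite left endpoint. Pass to a subsequence along which $s_k$ and all endpoints converge in the extended reals. Given $R>0$, we must reproduce the limit intervals within $(-R,R)$.

If $m$ is infinite, project the left endpoints onto $[-R,R]$. If $m$ is finite, there are three cases.

- If $s_k\to\infty$, the limit map is zero. Place all intervals outside $(-R,R)$.
- If $s_k\to s\in(0,\infty)$, use this $s$. Keep the intervals with finite endpoints and place the others outside $(-R,R)$.
- If $s_k\to0$, each limit interval has at most one finite endpoint. It can therefore be reproduced using any $s$ with $\min_i m_i/s>2R$.

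The constructions for infinite $m$ and for $s_k\to0$ also give the second claim. ∎

### B. Exact Characterization

The class $\mathcal L$ asks that a quadratic form in the velocity $f(x)$ decrease along trajectories. We ask the same of its sum over the vertices of an Euler polygon.

Call a mode *compatible* with $z$ if $\sigma_i=1$ whenever $0<z_i<m_i$, and $\sigma_i=0$ whenever $z_i\notin[0,m_i]$. Given $h>0$ and $x_0,d\in\mathbb R^n$, set
$$r_j=f(x_j),\qquad z_j=Wx_j+d,\qquad x_{j+1}=x_j+hr_j.$$
For modes $A_j$ compatible with $z_j$, set
$$v_0=r_0,\qquad v_{j+1}=(I+hA_j)v_j.$$

**Definition IV.2 ($\mathcal L_N$-stability).** We write $W\in\mathcal L_N$ if there are $h>0$ and $P=P^T>0$ such that
$$\sum_{j=0}^{N-1}r_j^TPA_jv_j\le-\|r_0\|^2 \tag{6}$$
for all $x_0$, all $d$, and all compatible modes.

The pair $(z_0,r_0)$ is arbitrary, as one can take $x_0=[z_0]_0^m-r_0$ and $d=z_0-Wx_0$. Therefore $\mathcal L_1=\mathcal L$.

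For fixed $W$ and $h$, condition (6) consists of finitely many quadratic inequalities on polyhedra and is linear in $P$. Each $\mathcal L_N$ is semialgebraic, and membership is decidable for rational data by quantifier elimination.

**Theorem IV.3 (Necessary and sufficient condition for GES).** For any $n$, $m$ and $W$, the following are equivalent.

(i) For every $d$, (1) has an equilibrium that is globally asymptotically stable on $[0,m]$.

(ii) $I-W\in\mathcal P$ and, for every $d$, every past-bounded solution of (1) is constant.

(iii) There are $C,\lambda>0$ such that, for every $d$, (1) has an equilibrium $x^*$ with
$$\|x(t)-x^*\|\le Ce^{-\lambda t}\|x(0)-x^*\|\qquad\text{for all }x(0)\in\mathbb R^n,\ t\ge0.$$

(iv) $W\in\mathcal L_N$ for all sufficiently large $N$.

(v) $W\in\mathcal L_N$ for some $N$.

In particular, $\mathcal S=\bigcup_{N\ge1}\mathcal L_N$.

*Proof.* (i)⇒(ii). Every mode is the linearization at an equilibrium for which no node is at a threshold. The dynamics is linear near such an equilibrium, so all modes are Hurwitz and $I-W\in\mathcal P$.

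A past-bounded solution satisfies
$$x(t)=\int_{-\infty}^te^{s-t}[Wx(s)+d]_0^m\,ds.$$
Its past therefore lies in a compact subset of the box. A globally asymptotically stable equilibrium attracts compact sets uniformly. Starting from $x(t-T)$ and letting $T\to\infty$ gives $x(t)=x^*$.

(ii)⇒(iii). Consider the solutions of (5) for all $\psi_{z,s}$. This family is closed under time shifts and multiplication by positive constants.

It contains no uniformly bounded sequence $e^k:[-t_k,0]\to\mathbb R^n$ with $t_k\to\infty$ and $\|e^k(0)\|\ge1/2$. Otherwise, Lemma IV.1 and the Arzelà–Ascoli theorem give a nonzero past-bounded solution for some $\psi\in\Psi$. On $(-\infty,0]$ it also solves (5) for some $\psi_{z,s}$. This contradicts (ii) and uniqueness of the equilibrium.

Suppose the ratios $\|e(t)\|/\|e(0)\|$, $t\ge0$, are unbounded over the family. Stop a solution at the first time $t_k$ at which its ratio is $k$, and scale its final norm to one. Grönwall's inequality gives $t_k\to\infty$, so we obtain an excluded sequence. The ratios are thus bounded.

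It follows that some $T$ satisfies
$$\|e(T)\|\le\tfrac12\|e(0)\| \tag{7}$$
throughout the family, because normalized violations for $T=1,2,\dots$ would again form an excluded sequence. Iterating (7) proves (iii).

(iii)⇒(iv). Since (iii) implies (i) and hence (ii), estimate (4) holds. Choose $T$ such that $\|f(x(T))\|\le\frac12\|f(x(0))\|$ for all inputs and solutions. Let $h=T/N$ and $\rho=\|r_0\|$. The constants below depend only on $W$ and $T$.

The Lipschitz bound on $f$ gives, over the $N$ steps,
$$\|r_j\|,\ \|v_j\|=O(\rho),\qquad\|r_{j+1}-r_j\|=O(h\rho).$$
The solution from $x_0$ has an $O(\rho)$-Lipschitz derivative on $[0,T]$. The usual Euler estimate then gives $\|x_N-x(T)\|=O(h\rho)$, so
$$\|r_N\|\le\big(\tfrac12+O(h)\big)\rho. \tag{8}$$

The difficulty is that $v_j$ separates from $r_j$ at threshold crossings, whose number we cannot bound. Define
$$\delta_j=r_{j+1}-(I+hA_j)r_j=[z_{j+1}]_0^m-[z_j]_0^m-\Sigma_j(z_{j+1}-z_j),$$
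where $A_j=-I+\Sigma_jW$. We claim that
$$\sum_{j<N}\|\delta_j\|=O(\sqrt h\,\rho). \tag{9}$$

Fix a node $i$ and put $g_j=(Wr_j)_i$. Then $z_{j+1,i}-z_{j,i}=hg_j$, and $|g_{j+1}-g_j|\le Kh\rho$ for a constant $K>0$. Say that step $j$ *touches* a threshold if the closed interval between $z_{j,i}$ and $z_{j+1,i}$ contains it. We always have $|\delta_{j,i}|\le h|g_j|$, and $\delta_{j,i}=0$ if no threshold is touched.

Fix one threshold. Steps with $|g_j|\le\sqrt h\rho$ contribute at most $T\sqrt h\rho$ in total. Now let a touching step have $|g_j|>\sqrt h\rho$. Then $g_l$ has a constant nonzero sign for $j\le l\le j+1/(K\sqrt h)$. Among these steps only $j$ and $j+1$ can touch the threshold. There are consequently $O(h^{-1/2})$ touching steps of this second kind, each contributing $O(h\rho)$. This proves (9).

The discrete Grönwall inequality now yields $\|v_j-r_j\|=O(\sqrt h\rho)$. Therefore
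$$\begin{aligned}2h\sum_{j<N}r_j^TA_jv_j&=2\sum_{j<N}r_j^T(r_{j+1}-r_j)+O(\sqrt h\rho^2)\\&=\|r_N\|^2-\rho^2+O(\sqrt h\rho^2).\end{aligned}$$
By (8), this is at most $-\rho^2/2$ for all large $N$. Thus (6) holds with $P=4hI$.

(iv)⇒(v) is immediate.

(v)⇒(iii). Given a mode $A$, take a compatible $z_0$ away from all thresholds, and take $r_0$ small. Then $r_j=v_j=M^jr_0$, where $M=I+hA$ commutes with $A$. By (6), $\sum_{j<N}(M^j)^TPM^j$ is a Lyapunov matrix for $A$. Hence $I-W\in\mathcal P$, and (4) holds.

Define $V(x_0)=\sum_{j<N}r_j^TPr_j$. This function lies between two positive multiples of $\|f(x_0)\|^2$, uniformly in $d$.

Let $x_0$ move along a solution of (1). By induction on $j$, the right derivatives of $x_j$ and $r_j$ are $v_j$ and $A_jv_j$, for suitable compatible modes. So the right derivative of $V$ is at most $-2\|f(x_0)\|^2$. Hence $V$ decays at a uniform exponential rate, and (4) gives (iii). ∎

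**Corollary IV.4 (Robustness and decomposition).** The set $\mathcal S$ is open. With the corresponding entries of $m$, principal submatrices of a member of $\mathcal S$ belong to $\mathcal S$. A block-triangular matrix belongs to $\mathcal S$ if and only if its diagonal blocks do.

*Proof.* The class $\mathcal P$ has all three properties. By Grönwall's inequality, (7) persists with factor $3/4$ under small changes of $W$, uniformly in $\psi_{z,s}$. This gives openness.

For the other claims use (ii). A past-bounded solution of a subnetwork extends by zeros when the remaining nodes receive sufficiently negative inputs. In a cascade of stable blocks, a past-bounded solution is constant on the first block, then on the second, and so on. ∎

### C. When Total Hurwitzness Suffices

We first restrict the rank of $W$, allowing any number of nodes.

**Theorem IV.5 (Rank two).** Let $\operatorname{rank}W\le2$. For any $m$,
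$$W\in\mathcal S\iff-I+W\in\mathcal H\iff I-W\in\mathcal P\ \text{ and }\ \sum_i\max\{w_{ii},0\}<2.$$

*Proof.* The first condition implies the second, as shown above. Under the second, each principal submatrix of $W$ has at most two nonzero eigenvalues, with real parts below one. Its trace is below two, which gives the third condition.

Assume the third condition. Write $W=UV$ with $U\in\mathbb R^{n\times2}$, and let $e$ be a past-bounded solution of (5) with $\psi=\psi_{z,s}$. Then $y=Ve$ solves the planar system
$$\dot y=F(y):=-y+V\psi(Uy).$$
At each point, $F(y)=(-I+V\Sigma U)y$ for some $\sigma\in[0,1]^n$. For $\lambda\ge0$, (3) gives
$$\det\big((1+\lambda)I-V\Sigma U\big)=(1+\lambda)^2\det\big(I-(1+\lambda)^{-1}\Sigma W\big)>0.$$
Thus $F(y)=\lambda y$ with $y\ne0$ forces $\lambda<0$. In particular, $0$ is the only equilibrium.

Almost everywhere, $\operatorname{div}F\le-2+\sum_i\max\{w_{ii},0\}<0$. The flow contracts area, so it has no periodic orbit or homoclinic loop. The Poincaré–Bendixson theorem gives $y(t)\to0$ as $t\to-\infty$.

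Near $0$, $F$ agrees with a positively homogeneous Lipschitz field. In polar coordinates this field reads $\dot\theta=a(\theta)$, $\dot\rho=b(\theta)\rho$. If $a$ has a zero, then $\theta$ converges backward in time to a zero of $a$, at which $b<0$. If $a$ has no zero, the flow over one revolution is multiplication by a constant, which is less than one by area contraction.

In neither case can a nonzero solution tend to $0$ backward in time. So $y=0$, hence $\dot e=-e$ and $e=0$. Theorem IV.3(ii) applies. ∎

**Example IV.6 (Beyond contraction and diagonal stability).** Let
$$W=10\begin{bmatrix}0&-1&1\\1&0&0\\0&1&-1\end{bmatrix}.$$
Its rank is two, its diagonal is nonpositive, and the principal minors of $I-W$ are $1,1,11,101,11,11,111$. So $W$ and all nearby matrices belong to $\mathcal S$.

Diagonal stability of $-I+W$ would require
$$\lambda_1<0.44\lambda_3,\qquad\lambda_3<0.44\lambda_2,\qquad25(\lambda_1-\lambda_2)^2<\lambda_1\lambda_2,$$
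which is impossible for positive $\lambda_i$.

Next, apply the modes $\sigma=(1,0,0)$ and $\sigma=(0,1,0)$ for one time unit each. The resulting map of the plane $x_3=0$ has trace $-98e^{-2}<-2$. The modes therefore have no common Lyapunov function. In particular, $W\notin\mathcal L$, and the network is not contracting in any norm. □

We next restrict the connections. A matrix $W$ *conforms* to a directed graph $G$ if $w_{ij}=0$ whenever $i\ne j$ and $j\to i$ is not an edge. Self-weights are unrestricted.

**Theorem IV.7 (Wiring diagrams).** For any $m$ and $G$, the following are equivalent.

(i) Every conforming $W$ with $-I+W\in\mathcal H$ belongs to $\mathcal S$.

(ii) $G$ has no simple directed cycle of length at least three.

In this case, a conforming $W$ belongs to $\mathcal S$ if and only if $I-W\in\mathcal P$.

The implication (i)⇒(ii) rests on the next result, proved in Appendix A.

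**Proposition IV.8 (Oscillating rings).** Fix $m$, a length $k\ge3$, and signs with negative product on the edges of a directed $k$-cycle. There is a conforming $W$ with these signs and negative self-weights such that $-I+W\in\mathcal H$ and (1) has a nonconstant periodic orbit for some $d$.

*Proof of Theorem IV.7.* If (ii) fails, apply Proposition IV.8 to a long cycle and set all other weights to zero.

The converse combines known results. Under (ii), every edge inside a strongly connected component lies on a 2-cycle, so each component is a bidirected tree. If the undirected graph of a P-matrix $A$ is a forest, then $-A$ is diagonally stable [14]. Diagonal stability of $-I+W$ implies $W\in\mathcal S$ [6, Thm IV.6]. When $I-W\in\mathcal P$, apply these facts to each component and use Corollary IV.4. ∎

Odd $k$ allows purely inhibitory counterexamples. The case $k=3$ shows that the rank bound in Theorem IV.5 is sharp.

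### D. Nonexistence of Algebraic Criteria

For $n\le2$, Theorem IV.5 describes $\mathcal S$ by polynomial inequalities. This is impossible in every higher dimension.

**Theorem IV.9 (No finite algebraic test).** For every $n\ge3$ and every $m$, neither $\mathcal S$ nor its closure is semialgebraic. No semialgebraic set agrees with $\mathcal S$ up to a set of Lebesgue measure zero. In particular, no finite union of the classes $\mathcal L_N$ equals $\mathcal S$.

The proof locates the stability boundary, to first order in $\varepsilon$, in the family
$$W_\varepsilon=\begin{bmatrix}1-\varepsilon\gamma&-\omega&-2\varepsilon\kappa\\ \omega&1-\varepsilon\gamma&2\varepsilon\\ \omega^2&0&1-\omega^2\end{bmatrix},\qquad\varepsilon,\gamma,\kappa>0,\quad\omega\ge1.$$
Like the example in [2], it couples a lightly damped pair to a self-inhibiting node.

The response of that node to a sinusoid is described by
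$$\frac{d\eta}{d\theta}=\max\{\omega(\cos\theta-\eta),\,-\beta-\eta/\omega\},\qquad\beta\in\mathbb R. \tag{10}$$
The right side has slope at most $-1/\omega$ in $\eta$. So (10) has a unique past-bounded solution, which is $2\pi$-periodic. As in the classical describing-function method, consider its first harmonic
$$Z_\omega(\beta)=\frac1\pi\int_0^{2\pi}\eta(\theta)e^{-\mathrm i\theta}d\theta.$$
Define
$$\mu_\kappa(Z)=-\kappa\operatorname{Re}Z-\operatorname{Im}Z,\qquad\Gamma_\omega(\kappa)=\sup_\beta\mu_\kappa(Z_\omega(\beta)).$$

For $\beta\le-1/\omega$ the periodic solution is constant, so $\Gamma_\omega\ge0$. For $\beta\ge2$ it is the periodic solution of $\eta'=\omega(\cos\theta-\eta)$, which satisfies $|\eta|,|\eta'|\le1$. Only $\beta\in[-1/\omega,2]$ therefore matters. The next two lemmas are proved in Appendix A.

**Lemma IV.10 (Stability boundary).** Let $m$ be infinite or equal to $(1,1,4\omega^2)$.

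(i) If $\gamma>\Gamma_\omega(\kappa)$, then $W_\varepsilon\in\mathcal S$ for all small $\varepsilon>0$.

(ii) If $0<\gamma<\Gamma_\omega(\kappa)$, then $W_\varepsilon\notin\overline{\mathcal S}$ for all small $\varepsilon>0$.

**Lemma IV.11 (Transcendence).** The limit $\Gamma(\kappa)=\lim_{\omega\to\infty}\Gamma_\omega(\kappa)$ exists for every $\kappa>0$, and the function $\Gamma$ is not semialgebraic.

*Proof of Theorem IV.9.* By Corollary IV.4, a $3\times3$ matrix $W$ belongs to $\mathcal S$ exactly when $\operatorname{diag}(W,0)$ does, and the same holds for closures. So assume $n=3$.

Let $\mathcal X(m)$ denote $\mathcal S(m)$ or its closure, and suppose it is semialgebraic for the given $m$. For diagonal $D>0$, the change of variables $x\mapsto Dx$ gives $\mathcal X(Dm)=D\mathcal X(m)D^{-1}$. Hence, in the finite case, $\mathcal X(1,1,4\omega^2)$ is a semialgebraic family in $\omega$.

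In either case, Lemma IV.10 gives
$$\Gamma_\omega(\kappa)=\inf\{\gamma>0: W_\varepsilon\in\mathcal X\text{ for all sufficiently small }\varepsilon>0\}.$$
By the Tarski–Seidenberg theorem, $\Gamma$ is semialgebraic. This contradicts Lemma IV.11.

Finally, suppose a semialgebraic set $X$ differs from $\mathcal S$ by a null set, in any dimension $n\ge3$. Since $\mathcal S$ is open and $\partial X$ is null, $\overline{\mathcal S}=\overline{\operatorname{int}X}$. This set is semialgebraic, a contradiction. ∎

**Remark IV.12 (Relation to earlier results).** The example in [2] excludes one proposed criterion, whereas Theorem IV.9 excludes all semialgebraic ones. For the model (1), Theorem IV.3 obtains the input-independent constants of [6] for every $W\in\mathcal S$. Testing $N=1,2,\dots$ certifies every stable network with rational data in finite time. We give no bound on $N$, and this procedure does not terminate on networks outside $\mathcal S$. □

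## V. Consequence for Selective Inhibition

Following [1, Sec. V], split the state into a task-irrelevant part $x^0$ and a task-relevant part $x^1$. The former receives the input $B^0u$, with $B^0\le0$ entrywise. The latter receives a constant input $\tilde d^1$.

**Corollary V.1 (Exact condition for feedback inhibition).** Suppose row $i$ of $B^0$ is nonzero whenever row $i$ of $[W^{00}\ W^{01}]$ has a positive entry. Let $u=k(\mathbf 1^Tx)\mathbf 1$ with $k$ sufficiently large. The closed loop is GES on $[0,m]$ for every $\tilde d^1$ if and only if $W^{11}\in\bigcup_N\mathcal L_N$. In that case $x^0=0$ at equilibrium, and the constants can be chosen independently of $\tilde d^1$.

*Proof.* For large $k$, the net input to $x^0$ is nonpositive on the box. There the closed loop coincides with (1) for the weight matrix $\left[\begin{smallmatrix}0&0\\W^{10}&W^{11}\end{smallmatrix}\right]$ and input $(0,\tilde d^1)$. Sufficiency follows from Corollary IV.4 and Theorem IV.3. For necessity, restrict to the invariant face $x^0=0$. ∎

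The hypothesis on $B^0$ follows from the range condition of [1, Thm V.3], and it can be met with a single control input.

## VI. Conclusions

We have characterized the linear-threshold networks that are GES for every constant input by an explicit sequence of algebraic conditions. With three or more nodes, no finite algebraic condition is equivalent to it. Total Hurwitzness remains exact for rank at most two and for wiring diagrams without directed cycles of length at least three. We leave open whether membership in $\mathcal S$ is decidable, and the classification of diagrams with prescribed synaptic signs.

## Appendix A. Additional Proofs

### Proof of Proposition IV.8

*Linear modes.* Give node 1 the self-weight $1-a$ and the other nodes the self-weight $1-b$, where $a=2b$ and $b>1$. Let the product of the cycle weights be $-g<0$. All proper principal submatrices of $-I+W$ are triangular up to permutation, and hence Hurwitz.

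The eigenvalues of $-I+W$ are the zeros of
$$F(s)=s+a+g(s+b)^{1-k}.$$
Since $k\ge3$, there is a unique $\omega_0>0$ with
$$\arctan(\omega_0/a)+(k-1)\arctan(\omega_0/b)=\pi.$$
Put $s_0=\mathrm i\omega_0$ and $g_0=|s_0+a||s_0+b|^{k-1}$. Comparing arguments and moduli shows that there is no imaginary eigenvalue for $0\le g<g_0$, and that $\pm s_0$ are the only ones for $g=g_0$. By continuity, $-I+W\in\mathcal H$ for $0<g<g_0$.

Define
$$Q=\frac1{s_0+a}+\frac{k-1}{s_0+b},\qquad E=\operatorname{Re}\Big(\bar Q\,\frac{s_0+1}{s_0+a}\Big).$$
Then $\operatorname{Re}Q>0$, and
$$|s_0+a|^2|s_0+b|^2E=b^2+\omega_0^2+(k-1)\big(ab+\omega_0^2-(a-b)\omega_0^2\big).$$
The ratio $\omega_0/b$ does not depend on $b$, so the negative cubic term dominates for large $b$. Fix $b$ with $E<0$.

*Periodic orbit.* In (5), take $\psi_1(y)=\max\{y,-1\}$ and let the other components be the identity. By Lemma IV.1, a periodic solution of this system gives one of (1).

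Put $\zeta=-(We)_1$ and $\nu=\max\{\zeta-1,0\}$. The system is $\dot e=(-I+W)e$, forced at node 1 by $\nu$. The transfer function from $\nu$ to $\zeta$ is
$$H(s)=1-\frac{s+1}{F(s)}.$$
For $(\omega,g)$ in a small closed disc around $(\omega_0,g_0)$, we have $|H(\mathrm ij\omega)|\le K/(1+|j|)$ for all integers $j\ne\pm1$.

We seek $\zeta=(1+\delta)\cos\theta+u(\theta)$, where $\theta=\omega t$, $\delta>0$ is small, and $u$ is continuous and $2\pi$-periodic. In terms of the Fourier coefficients $\hat\nu_j$, the required equations are
$$u=\sum_{j\ne\pm1}H(\mathrm ij\omega)\hat\nu_je^{\mathrm ij\theta},\qquad\frac1{H(\mathrm i\omega)}=\frac{2\hat\nu_1}{1+\delta}. \tag{11}$$

On the ball $\|u\|_\infty\le\delta/2$, we have $0\le\nu\le3\delta/2$, and $\nu$ is supported in a fixed arc $|\theta|=O(\sqrt\delta)$. By Cauchy–Schwarz, the sum in (11) is a bounded linear map of $\nu\in L^2$ into the continuous functions. As a function of $u$, it therefore has size $O(\delta^{5/4})$ and Lipschitz constant $O(\delta^{1/4})$. The first equation thus has a unique solution in the ball, and it is continuous in $(\omega,g)$.

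Since $\nu(0)\ge\delta/2$, the coefficient $\hat\nu_1$ is nonzero. Its modulus is $O(\delta^{3/2})$ and its argument is $O(\sqrt\delta)$.

The map $\Theta(\omega,g)=1/H(\mathrm i\omega)$ extends smoothly to $(\omega_0,g_0)$ and vanishes there. Its differential at that point is
$$d\Theta=-\frac{s_0+a}{s_0+1}\Big(\mathrm iQ\,d\omega-\frac{dg}{g_0}\Big),$$
which is invertible because $\operatorname{Re}Q>0$. For small $\delta$, Brouwer's theorem applied to $(\omega,g)\mapsto\Theta^{-1}(2\hat\nu_1/(1+\delta))$ solves the second equation.

*Location of the orbit.* At this solution, $\Theta=\varrho(1+o(1))$ with $\varrho>0$ and $\varrho\to0$ as $\delta\to0$. Hence
$$\mathrm iQ(\omega-\omega_0)-\frac{g-g_0}{g_0}=-\varrho\,\frac{s_0+1}{s_0+a}+o(\varrho).$$
Multiplying by $\bar Q$ and taking real parts gives
$$\frac{g-g_0}{g_0}\operatorname{Re}Q=\varrho\,(E+o(1))<0.$$
So $g<g_0$ and $-I+W\in\mathcal H$. By (11), the periodic response of the linear system to $\nu$ is the required orbit. ∎

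### Proof of Lemma IV.10

Write $e=(\xi,\eta)\in\mathbb R^2\times\mathbb R$, $b=(-2\kappa,2)^T$, and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

*The third node.* Its equation is
$$\dot\eta=-\eta+\psi_3\big(\omega^2\xi_1+(1-\omega^2)\eta\big)=-(1-\sigma+\sigma\omega^2)\eta+\sigma\omega^2\xi_1, \tag{12}$$
where $\sigma(t)\in[0,1]$ is a secant slope. Thus
$$\tfrac d{dt}|\eta|\le-(|\eta|-|\xi_1|)\qquad\text{whenever }|\eta|>|\xi_1|. \tag{13}$$
In particular, past-bounded solutions satisfy $\sup_{t\le0}|\eta|\le\sup_{t\le0}|\xi_1|$. The vector field in (12) has slope at most $-1$ in $\eta$, so $\xi_1$ determines the past-bounded $\eta$ uniquely.

Suppose $\xi=(\cos\theta,\sin\theta)$ with $\dot\theta=\omega$, and $\psi_3$ is the convex ramp with parameter $\alpha$.

- If $\alpha\le0$, then (12) is (10) with $\beta=-\alpha/\omega$.
- If $\alpha>0$, then $\eta+\alpha/\omega^2$ solves (10) with $\beta=-\alpha/\omega^3$.

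The identity and zero ramps give the same first harmonics as $\beta=2$ and $\beta=-1/\omega$. So convex ramps produce exactly the values $Z_\omega(\beta)$. Concave ramps produce the same values, by the symmetry $\eta(\theta)\mapsto-\eta(\theta+\pi)$.

By scaling, if $\xi$ rotates with radius $R$ and $\psi_3$ is any ramp, the period averages satisfy
$$\langle(b^T\xi)\eta\rangle=R^2\mu_\kappa(Z),\qquad\langle b^T(\xi+\dot\xi)(\eta+\dot\eta)\rangle=(1+\omega^2)R^2\mu_\kappa(Z) \tag{14}$$
for some $Z=Z_\omega(\beta)$. The second identity follows from the first by integration by parts.

*Proof of (i).* For small $\varepsilon$ we have $I-W_\varepsilon\in\mathcal P$. Indeed, its diagonal is positive, its $2\times2$ principal minors are
$$\omega^2+\varepsilon^2\gamma^2,\qquad\varepsilon\omega^2(\gamma+2\kappa),\qquad\varepsilon\omega^2\gamma,$$
and its determinant tends to $\omega^4$.

Suppose $W_\varepsilon\notin\mathcal S$ along a sequence $\varepsilon\to0$. Theorem IV.3 gives nonzero past-bounded errors $e=x-x^*$, which we consider for $t\le0$.

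We may take $\psi_3$ to be a ramp. For infinite $m$ it already is one. For $m=(1,1,4\omega^2)$, the solution lies in the box, so $|\xi_1|\le1$ and $|\eta|\le1$. The argument of $\psi_3$ then stays in $(-2\omega^2,2\omega^2)$, which contains at most one of its two corners.

Let $y$ consist of the first two entries of $W_\varepsilon e$, and put $p=(\psi_1(y_1),\psi_2(y_2))=\xi+\dot\xi$. Then
$$\dot y=-y+\big((1-\varepsilon\gamma)I+\omega J\big)p+\varepsilon b(\eta+\dot\eta).$$
The Lur'e integral $G=\sum_{i=1}^2\int_0^{y_i}\psi_i$ (cf. [4]) satisfies $G\ge\|p\|^2/2$ and
$$-\dot G=p^T(y-p)+\varepsilon\big(\gamma\|p\|^2-(b^Tp)(\eta+\dot\eta)\big). \tag{15}$$
Both terms $p_i(y_i-p_i)$ are nonnegative.

We have $\sup G>0$, since otherwise $p$, $\xi$ and $\eta$ all vanish. Rescale so that $\sup G=1/2$. Then $\|p\|,\|\xi\|,|\eta|\le1$. Shift time so that $G(0)\ge1/2-\varepsilon^2$. For every $T>0$, the integral of (15) over $[-T,0]$ is at most $\varepsilon^2$.

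Along a subsequence, the activations, the solutions and their derivatives converge locally uniformly. The limit of $\psi_3$ is a ramp. By (15), the limit satisfies $p_i(y_i-p_i)\equiv0$ and $G\equiv1/2$. Dropping the first term of (15) and dividing by $\varepsilon$ before passing to the limit also gives
$$\int_{-T}^0\big(\gamma\|p\|^2-(b^Tp)(\eta+\dot\eta)\big)dt\le0\qquad\text{for all }T>0. \tag{16}$$

At each time, $p_i$ is $0$ or $y_i$. Accordingly, $\psi_i$ is zero or the identity between $0$ and $y_i$. Hence $G=\|p\|^2/2$, so $\|p\|\equiv1$.

Off the coordinate axes, $p=y$ and $\dot p=\omega Jp$. The angle of $p$ is Lipschitz. Its derivative is $\omega$ off the axes, and is zero almost everywhere on them. The angle is therefore nondecreasing, and there are two cases.

- *The angle is bounded below.* Then $p$ is constant and lies on an axis for all sufficiently negative times. At those times $\xi=p$ and $\eta$ is constant. By (12), $\xi_1\eta\ge0$, and $\eta=0$ if $\xi_1=0$. So $(b^Tp)\eta\le0$, and (16) gives $\gamma\le0$.
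- *The angle is unbounded below.* Then $p$ visits all four half-axes, so $\psi_i(\pm1)=\pm1$ for $i=1,2$. These $\psi_i$ are thus the identity on $[-1,1]$ and vanish only at $0$. Hence $p=y$ at all times, and $\xi$ rotates with speed $\omega$ and radius $(1+\omega^2)^{-1/2}$. By (14) and (16), $\gamma\le\Gamma_\omega(\kappa)$.

Both cases contradict the hypothesis.

*Proof of (ii).* Suppose $W_\varepsilon\in\overline{\mathcal S}$ along a sequence $\varepsilon\to0$. Choose $W'_\varepsilon\in\mathcal S$ within distance $\varepsilon^2$ of $W_\varepsilon$.

Let $\psi_1$ and $\psi_2$ be the identity. Fix a convex ramp $\psi_3$ whose response at $R=1$ has $\mu_\kappa(Z)>\gamma$. By Lemma IV.1 and Theorem IV.3(iii), all solutions of (5) with matrix $W'_\varepsilon$ tend to zero.

Start at $\xi=(2,0)$ and $\eta=0$. We have
$$\dot\xi=(\omega J-\varepsilon\gamma I)\xi+\varepsilon b\eta+O(\varepsilon^2\|e\|),$$
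and (12) and (13) hold with errors of the same order. For small $\varepsilon$, the cone $|\eta|\le2\|\xi\|$ is therefore forward invariant. In it, $\|\xi\|$ changes at relative rate $O(\varepsilon)$. So the first time at which $\|\xi\|=1$ tends to infinity as $\varepsilon\to0$.

Shift that time to $0$. For each fixed $T$ and small $\varepsilon$,
$$0\ge\|\xi(0)\|^2-\|\xi(-T)\|^2=2\varepsilon\int_{-T}^0\big((b^T\xi)\eta-\gamma\|\xi\|^2\big)dt+O(\varepsilon^2).$$
Divide by $2\varepsilon$ and pass to a locally uniform subsequential limit. In this limit $\xi$ rotates on the unit circle, and $\eta$ is the past-bounded solution of (12). Letting $T\to\infty$ and using (14) gives $\mu_\kappa(Z)\le\gamma$, a contradiction. ∎

### Proof of Lemma IV.11

*The limit.* For $\beta\in[-1/\omega,2]$, the interval $[-1,1]$ is invariant under (10), so the periodic solution has $|\eta|\le1$. The difference $u=\eta-\cos\theta$ satisfies $u'\ge-\omega u-1$. Hence $u\ge-1/\omega$, and (10) gives $|\eta'|\le3$.

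Let $\omega_k\to\infty$ and $\beta_k\to\beta\in[0,2]$. Any uniform subsequential limit $\eta$ satisfies $\eta\ge\cos\theta$. Moreover, $\eta+\beta\theta$ is nondecreasing, and is locally constant wherever $\eta>\cos\theta$.

If $\beta=0$, periodicity makes $\eta$ constant. If $\beta>0$, periodicity forces contact with $\cos\theta$ in every period, so
$$\eta(\theta)+\beta\theta=\max_{s\le\theta}(\cos s+\beta s).$$
In both cases the first harmonic $Z(\beta)$ depends only on $\beta$. Consequently,
$$\Gamma_\omega(\kappa)\to\Gamma(\kappa)=\max_{\beta\in[0,2]}\mu_\kappa(Z(\beta)).$$
Here $Z(0)=0$, and $Z(\beta)=1$ for $\beta\ge1$.

*An explicit formula.* Let $0<\beta<1$. In one period, $u>0$ exactly on an interval $(c-\ell,c+\ell)$ with $c-\ell=\arcsin\beta$ and $0<\ell<\pi$. On this interval $u'=\sin\theta-\beta$. Also, $\ell\to\pi$ as $\beta\to0$.

The condition $u(c+\ell)=0$ reads $\sin c\sin\ell=\beta\ell$. Together with $\sin(c-\ell)=\beta$, it gives
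$$\cot c=\frac q{\sin\ell},\qquad q:=\cos\ell-\frac{\sin\ell}\ell.$$
Integration by parts yields
$$\pi(1-Z)=\mathrm i\int_{c-\ell}^{c+\ell}(\sin\theta-\beta)e^{-\mathrm i\theta}d\theta=\ell-\frac{\sin^2\ell}\ell-e^{-2\mathrm ic}q\sin\ell.$$
Substituting $e^{-2\mathrm ic}=(q-\mathrm i\sin\ell)/(q+\mathrm i\sin\ell)$, we obtain $Z(\beta)=\hat Z(\ell)$, where
$$\pi\big(1-\hat Z(\ell)\big)=\ell-\sin\ell\cos\ell+\frac{2q\sin^2\ell}{\sin\ell-\mathrm iq}. \tag{17}$$
Since $q$ and $\sin\ell$ have no common positive zero, $\hat Z$ is real-analytic on all of $(0,\infty)$.

*Bounds on $\Gamma$.* Formula (17) gives $\hat Z(\pi-\delta)=-2\mathrm i\delta^2/\pi+O(\delta^3)$. Hence $\Gamma(\kappa)>0$ for every $\kappa>0$, and every maximizer has $0<\beta<1$.

For such $\beta$, we have $\int\eta'u'=-\beta\int u'=0$ over a period. Therefore
$$\operatorname{Re}Z=\frac1\pi\int_0^{2\pi}\eta'(\eta'-u')=\frac1\pi\int_0^{2\pi}(\eta')^2\ge|Z|^2,$$
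by Bessel's inequality. Thus $\mu_\kappa(Z)\le|Z|-\kappa|Z|^2$, and
$$0<\Gamma(\kappa)\le\frac1{4\kappa}. \tag{18}$$

*Conclusion.* Suppose $\Gamma$ is semialgebraic. It is then smooth on some half-line, and by (18) it is not affine there.

If $Z$ is a maximizer at a point $\kappa$ of this half-line, the affine function $\kappa'\mapsto\mu_{\kappa'}(Z)$ touches $\Gamma$ from below at $\kappa$. Hence
$$(\operatorname{Re}Z,\operatorname{Im}Z)=\big(-\Gamma'(\kappa),\ \kappa\Gamma'(\kappa)-\Gamma(\kappa)\big).$$
These points form an uncountable semialgebraic set of dimension one, so some nonzero polynomial $\Pi(X,Y)$ vanishes on them. Thus $\Pi(\operatorname{Re}\hat Z(\ell),\operatorname{Im}\hat Z(\ell))$ has uncountably many zeros. By analyticity, it vanishes for all $\ell>0$.

Since $\operatorname{Im}\hat Z$ is not identically zero, we may divide out powers of $Y$ and assume $\Pi(X,0)\not\equiv0$. But (17) gives $\hat Z(j\pi)=1-j$ for every positive integer $j$. So $\Pi(X,0)$ has infinitely many roots, a contradiction. ∎

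## References

[1] E. Nozari and J. Cortés, "Hierarchical selective recruitment in linear-threshold brain networks, Part I: Single-layer dynamics and selective inhibition," *IEEE Trans. Automat. Control*, 66, 2021. arXiv:1809.01674.

[2] Ş. Sabău, "A counterexample to a conjecture on the global exponential stability of linear-threshold networks," arXiv:2612.10134, 2026.

[3] A. Davydov, A. V. Proskurnikov and F. Bullo, "Non-Euclidean contraction analysis of continuous-time neural networks," arXiv:2110.08298.

[4] M. Forti and A. Tesi, "New conditions for global stability of neural networks with application to linear and quadratic programming problems," *IEEE Trans. Circuits Syst. I*, 42, 1995.

[5] S. Hu and J. Wang, "Global stability of a class of continuous-time recurrent neural networks," *IEEE Trans. Circuits Syst. I*, 49, 2002.

[6] W. Retnaraj, S. Betteti, F. Bullo and J. Cortés, "Global stability certificates for asymmetric firing-rate networks," arXiv:2612.15707, 2026.

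[7] J. L. Massera, "On Liapounoff's conditions of stability," *Ann. of Math.*, 50, 1949.

[8] M. M. Peet and A. Papachristodoulou, "A converse sum of squares Lyapunov result with a degree bound," *IEEE Trans. Automat. Control*, 57, 2012.

[9] B. Gidas and J. Spruck, "A priori bounds for positive solutions of nonlinear elliptic equations," *Comm. Partial Differential Equations*, 6, 1981.

[10] C. Olech, "On the global stability of an autonomous system on the plane," *Contributions to Differential Equations*, 1, 1963.

[11] V. Carmona, E. Freire, E. Ponce, J. Ros and F. Torres, "Limit cycle bifurcation in 3D continuous piecewise linear systems with two zones. Application to Chua's circuit," *Int. J. Bifurcation and Chaos*, 15, 2005.

[12] V. S. Kozyakin, "Algebraic unsolvability of problem of absolute stability of desynchronized systems," *Autom. Remote Control*, 51, 1990.

[13] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

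[14] A. Berman and D. Hershkowitz, "Matrix diagonal stability and its implications," *SIAM J. Algebraic Discrete Methods*, 4, 1983.
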